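\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\def\p{\mathbb{P}}
\def\e{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Graph Matching: A Short Proof of Which Relaxation to Trust}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{%
\begin{abstract}
Graph matching has two standard relaxations over the doubly stochastic
matrices, one indefinite and one convex. Lyzinski, Fishkind, Fiori,
Vogelstein, Priebe and Sapiro showed that, for correlated Bernoulli graphs,
the true alignment is almost always the unique optimum of the first and almost
always not an optimum of the second. We give a short, self-contained proof of
both statements. The first follows from H\"older's inequality and a
calculation involving two entries of each graph. The second follows from a
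deterministic fact: a single edge disagreement prevents a permutation from
solving the convex problem. The proof also extends the first statement to
every positive correlation and to edge probabilities of order $(\log n)/n$.
\end{abstract}}
\maketitle

\section{Introduction}

\IEEEPARstart{A}{ligning} the vertices of two networks so that their edges
agree as far as possible is a basic task in pattern recognition, computer
vision and neuroscience. The task is computationally hard in general, so it is
often replaced by a continuous problem. One then needs to know whether the
replacement has the same solution.

Let $A$ and $B$ be the adjacency matrices of two simple graphs on
$[n]:=\{1,\dots,n\}$. Write $\varPi$ and $\mathcal D$ for the sets of
$n\times n$ permutation matrices and doubly stochastic matrices,
$\langle C,D\rangle:=\mathrm{trace}(C^TD)$, and
$\|C\|_F^2:=\langle C,C\rangle$. For all $P,Q\in\varPi$,
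\begin{equation}\label{eq:expand}
\|A-PBQ^T\|_F^2=\|A\|_F^2+\|B\|_F^2-2\langle AQ,PB\rangle .
\end{equation}
Graph matching asks for a $P\in\varPi$ minimizing
$\|A-PBP^T\|_F=\|AP-PB\|_F$ or, equivalently, $-\langle AP,PB\rangle$. Over
$\mathcal D$ the equivalence is lost. Minimizing $\|AD-DB\|_F$ there is the
{\it convex relaxation}, and minimizing $-\langle AD,DB\rangle$ is the
{\it indefinite relaxation}. Lyzinski {\it et al.}\ \cite{relax} proved that
the two behave in opposite ways on correlated random graphs. Our purpose is to
give a simpler proof of their theorem.

\subsection{Correlated random Bernoulli graphs}

Take $\rho\in[0,1]$ and a symmetric $\Lambda\in[0,1]^{n\times n}$ with zero
diagonal. The graphs are {\it $\rho$-correlated Bernoulli$(\Lambda)$} if the
pairs $(A_{ij},B_{ij})$, $i<j$, are independent, and $A_{ij}$ and $B_{ij}$ are
Bernoulli$(\Lambda_{ij})$ variables with correlation $\rho$. For all $i,j$,
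including $i=j$, we then have
\begin{equation}\label{eq:noise}
\e(A_{ij}-B_{ij})^2=2(1-\rho)\Lambda_{ij}(1-\Lambda_{ij}).
\end{equation}

\subsection{The main result}

Consider one such pair of graphs for each $n$, with $\Lambda$ depending on
$n$. A statement holds {\it almost always} if, with probability one, it fails
for only finitely many $n$. By the Borel--Cantelli lemma, it suffices that its
failure probabilities be summable.

\begin{theorem}\label{main}
{\it Fix $\alpha\in(0,1/2)$ and $\rho\in[0,1]$. Let $A,B$ be
$\rho$-correlated Bernoulli$(\Lambda)$, with
$\alpha\le\Lambda_{ij}\le1-\alpha$ whenever $i\ne j$, and let
$A':=P^*AP^{*T}$ for some $P^*\in\varPi$.\\
a) If $\rho>0$, then almost always $P^*$ is the unique minimizer both of
$-\langle A'D,DB\rangle$ over $D\in\mathcal D$ and of $\|A'-PBP^T\|_F$ over
$P\in\varPi$.\\
b) If $\rho<1$, then almost always $P^*$ is not a minimizer of
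$\|A'D-DB\|_F$ over $D\in\mathcal D$.}
\end{theorem}

This contains \cite[Theorem 1]{relax}, where part {\it a} has the hypothesis
$(1-\alpha)(1-\rho)<1/2$. That hypothesis forces $\rho>0$, since
$1-\alpha>1/2$.

The substitutions $D\mapsto P^*D$ and $P\mapsto P^*P$ turn each objective for
$A'$ into the same objective for $A$. We therefore take $P^*=I$ in the proofs.

The parameters $\alpha$ and $\rho$ may also depend on $n$. The proofs of parts
{\it a} and {\it b} use only that, for large $n$, respectively,
\begin{align}
\rho^2\alpha&\ge 200\,(\log n)/n,\label{eq:conda}\\
(1-\rho)\textstyle\sum_{i<j}\Lambda_{ij}(1-\Lambda_{ij})&\ge\log n.
\label{eq:condb}
\end{align}
For fixed $\rho>0$, condition \eqref{eq:conda} allows $\alpha$ of order
$(\log n)/n$, whereas the corresponding remark in \cite{relax} asks for order
$\sqrt{(\log n)/n}$. The smaller order is best possible. If all edge
probabilities equal $(\log n)/(2n)$, then with probability tending to one $B$
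has two isolated vertices, and exchanging them leaves the objective unchanged.

\subsection{Earlier arguments versus the present one}

For part {\it a} we keep the outer steps of \cite{relax}: the reduction to
pairs of permutations $(P,Q)$, and a union bound graded by the number of moved
vertices. Most of the proof in \cite{relax} goes into the estimate for one
pair. It controls the disagreements between $B$ and $PBQ^T$ by a
bounded-differences inequality, sorts them into types, conditions on $B$, and
applies Hoeffding's inequality. This takes four lemmas and about a dozen index
sets, and the conditioning is what requires $(1-\alpha)(1-\rho)<1/2$. Lemma
\ref{pair} below replaces both stages by one exponential moment, and quotes no
concentration inequality.

Later work treats related problems. Lyzinski and Sussman \cite{hetero} apply
McDiarmid's inequality directly to the objective, for centered graphs and
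$P=Q$. Fang, Sussman and Lyzinski \cite{soft} combine the mean of
$\mathrm{trace}(APBQ^T)$ with a concentration inequality to analyze
Frank--Wolfe iterations. Cullina and Kiyavash \cite{ck} use exponential
moments when all edge probabilities are equal and $P=Q$, evaluating them by
generating functions over the cycles of the permutation. We decouple the terms
by Finner's form of H\"older's inequality \cite{finner}. This is a known route
to tail bounds for dependent sums (see \cite{prw}, and compare
\cite{janson,readk}), and we include its short proof.

For part {\it b}, \cite{relax} derives a necessary inequality from the
Karush--Kuhn--Tucker conditions and refutes it with two tail bounds. Our
observation is that this inequality says that a sum of squares is at most
zero, so neither the multipliers nor the tail bounds are needed. The finer
question of how far the convex optimum lies from $P^*$ is studied for Gaussian
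matrices in \cite{vwm}, which also expands the objective about $P^*$, and in
\cite{mvvw}.

\section{Proof of Theorem \ref{main}, part a}

We write $\|A-PBQ^T\|_F^2-\|A-B\|_F^2$ as a sum with one term for each
position of the matrix. Each term involves two positions, and we subtract half
of the error $(A_{ij}-B_{ij})^2$ at each of them. This even split gives every
term a nonnegative mean, however uneven $\Lambda$ is. Each vertex pair affects
at most four terms, so the following case of Finner's inequality \cite{finner}
lets us estimate the terms separately.

\begin{lemma}\label{holder}
{\it Let $Z_1,\dots,Z_k$ be independent, finitely valued random variables. Let
$g_1,\dots,g_r$ be nonnegative functions of them, each $Z_l$ being an argument
of at most four of the $g_i$. Then
$\e\prod_i g_i\le\prod_i(\e g_i^4)^{1/4}$.}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{holder}:}
Induct on $k$, the case $k=0$ being trivial. Let $\e_k$ average over $Z_k$
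alone, and put $h_i:=(\e_kg_i^4)^{1/4}$. If $g_i$ does not involve $Z_k$, then
$h_i=g_i$. H\"older's inequality for the other factors, padded with ones to
make four, gives $\e_k\prod_ig_i\le\prod_ih_i$. Now apply the induction
hypothesis to the $h_i$, noting that $\e h_i^4=\e g_i^4$. $\blacksquare$

\medskip
Let $n\ge3$. Write $m(P)$ for the number of vertices moved by $P\in\varPi$,
and put $\theta:=\exp\{-\rho^2\alpha(n-2)/64\}$.

\begin{lemma}\label{pair}
{\it For all $P,Q\in\varPi$,}
\[
\p\big[\langle AQ,PB\rangle\ge\langle A,B\rangle\big]\le\theta^{m(P)+m(Q)}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{pair}:}
Define permutations $\tau,\omega$ by $P_{i,\tau(i)}=Q_{j,\omega(j)}=1$. For a
position $e=(i,j)\in[n]^2$, let $e':=(\tau(i),\omega(j))$, so that
$(PBQ^T)_e=B_{e'}$. Set $Y_e:=U_e-V_e$, where
\begin{align*}
U_e&:=(A_e-B_{e'})^2,\\
V_e&:=\tfrac12(A_e-B_e)^2+\tfrac12(A_{e'}-B_{e'})^2 .
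\end{align*}
Since $e\mapsto e'$ is a bijection,
$\sum_eY_e=\|A-PBQ^T\|_F^2-\|A-B\|_F^2$. By \eqref{eq:expand}, the event in
the lemma is $\sum_eY_e\le0$. The pair $(A_{uv},B_{uv})$, $u<v$, enters $Y_e$
only if $e$ or $e'$ is $(u,v)$ or $(v,u)$, hence for at most four $e$.
Markov's inequality and Lemma \ref{holder} give
\begin{align}
\p\Big[\sum_eY_e\le0\Big]&\le\e\prod_e\exp\{-\rho Y_e/16\}\notag\\
&\le\prod_e\big(\e\exp\{-\rho Y_e/4\}\big)^{1/4}.\label{eq:product}
\end{align}

Call $e=(i,j)$ {\it displaced} if $e'$ is neither $(i,j)$ nor $(j,i)$. If $e$
is not displaced, then $Y_e=0$. If it is, then $A_e$ and $B_{e'}$ are
independent (diagonal entries are constants). With $p:=\Lambda_e$ and
$q:=\Lambda_{e'}$, this and \eqref{eq:noise} yield
\begin{align*}
\e U_e&=p(1-q)+(1-p)q=:d_e,\\
\e V_e&=(1-\rho)\big(d_e-(p-q)^2\big)\le(1-\rho)d_e .
\end{align*}
Thus $\e Y_e\ge\rho d_e$. As $U_e,V_e\in[0,1]$, we also have $|Y_e|\le1$ and
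$\e Y_e^2\le\e(U_e+V_e)\le2d_e$. From $\exp\{-x\}\le1-x+x^2$ for $|x|\le1$,
\begin{equation}\label{eq:factor}
\e\exp\{-\rho Y_e/4\}\le1-\tfrac{\rho^2d_e}{4}+\tfrac{\rho^2d_e}{8}
\le\exp\{-\rho^2d_e/8\}.
\end{equation}

If $\tau(i)\ne i$ and $j\notin\{i,\tau(i)\}$, then $e=(i,j)$ is displaced and
off the diagonal. For such $e$ we have $d_e\ge\alpha$, because $d_e$ is a
convex combination of $p$ and $1-p$. So the sum of $d_e$ over displaced $e$ is
at least $\alpha(n-2)m(P)$. Arguing with columns, it is at least
$\alpha(n-2)m(Q)$, and hence at least the average of the two bounds.
Substituting \eqref{eq:factor} into \eqref{eq:product} finishes the proof.
$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{main}, part a:}
For large $n$, \eqref{eq:conda} holds and gives $\theta\le n^{-3}$. At most
$n^m$ permutations move exactly $m$ vertices, so
$\sum_{P}\theta^{m(P)}\le\sum_{m\ge0}n^{-2m}=1+O(n^{-2})$. By Lemma
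\ref{pair}, the probability that $\langle AQ,PB\rangle\ge\langle A,B\rangle$
for some $(P,Q)\ne(I,I)$ is at most
\[
\Big(\sum_{P\in\varPi}\theta^{m(P)}\Big)^2-1=O(n^{-2}).
\]
Almost always, then, there is no such pair. By Birkhoff's theorem
\cite{birkhoff}, every $D\in\mathcal D$ is a convex combination $\sum_Pa_PP$
of permutation matrices. If $D\ne I$, then $a_I<1$, and so
\[
\langle AD,DB\rangle=\sum_{P,Q}a_Pa_Q\langle AQ,PB\rangle<\langle A,B\rangle .
\]
This is the claim over $\mathcal D$. The claim over $\varPi$ follows by taking
$D\in\varPi$ and using \eqref{eq:expand}. $\blacksquare$

\section{Proof of Theorem \ref{main}, part b}

If the graphs disagree at a pair of vertices, then moving slightly from $I$
toward the transposition of those vertices lowers the convex objective. This
step involves no randomness.

\begin{lemma}\label{descent}
{\it Let $A\ne B$ be real symmetric matrices with zero diagonal. Then $I$ does
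not minimize $\|AD-DB\|_F$ over $\mathcal D$.}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{descent}:}
Put $C:=A-B$ and choose $i\ne j$ with $C_{ij}\ne0$. Let $x$ be the vector with
$x_i=1$, $x_j=-1$ and zeros elsewhere. Then $D_t:=I-txx^T$ lies in
$\mathcal D$ for $0\le t\le1$, and $AD_t-D_tB=C-t(Axx^T-xx^TB)$. By symmetry
of the matrices,
\[
\langle C,Axx^T-xx^TB\rangle=(Cx)^T(Ax-Bx)=\|Cx\|^2 .
\]
The derivative of $\|AD_t-D_tB\|_F^2$ at $t=0$ is therefore $-2\|Cx\|^2$. It
is negative, since $(Cx)_i=-C_{ij}\ne0$. $\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{main}, part b:}
For large $n$, \eqref{eq:condb} holds. Independence and \eqref{eq:noise} then
give
\[
\p[A=B]=\prod_{i<j}\big(1-2(1-\rho)\Lambda_{ij}(1-\Lambda_{ij})\big)\le n^{-2}.
\]
So $A\ne B$ almost always, and Lemma \ref{descent} applies. $\blacksquare$

\section{Conclusions}

Each half of the theorem of \cite{relax} has a local cause. The indefinite
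relaxation succeeds because every displaced position off the diagonal has a
positive expected cost, and these costs outweigh the number of competing
permutations. The convex relaxation fails because one disagreement supplies a
descent direction. Indeed, by Lemma \ref{descent} and relabeling, a
permutation solves the convex relaxation for two simple graphs if and only if
it is an isomorphism between them. Like the theorem in \cite{relax}, ours
concerns the relaxed optimum itself and makes no claim about its projection
onto $\varPi$.

\end{document}
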